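# Probabilistic Path Hamiltonian Monte Carlo Is at Most Twice as Fast as a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) uses momentum to cross a target in as little as the square root of the time that a random walk needs. Probabilistic Path HMC (PPHMC) extends the method to phylogenetic tree space by drawing a topology at random whenever a branch length reaches zero. We show that the square-root speed-up does not survive these draws: for every target, step size and trajectory length, the spectral gap of PPHMC is at most twice that of a reversible random walk on topologies that uses each boundary equally often. The constant 2 is best possible, and bounds of the same form hold with surrogate potentials, adaptive trajectory lengths and a wide class of other randomized boundary rules. We then show that a deterministic cyclic rule also samples exactly and escapes the bound. In a phylogenetic placement model with $N$ reference taxa it mixes in integration time $\mathcal O(N)$, where PPHMC can need $\Omega(N^2)$.

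## 1 Introduction

The main reason to use Hamiltonian Monte Carlo is that it suppresses random walk behavior (Neal, 2011). A diffusing sampler covers a distance of order $\sqrt t$ in time $t$, whereas a particle with momentum can cover a distance of order $t$. For log-concave targets on Euclidean space, the resulting square-root speed-up has been proved both for exact dynamics (Lu and Wang, 2022; Mitra et al., 2026) and for the Metropolized leapfrog algorithm (Bou-Rabee, 2026). Hamiltonian dynamics with ballistic scaling limits have also been constructed on discrete spaces (Barboni et al., 2026).

Such a speed-up would be valuable in Bayesian phylogenetics, where moving among tree topologies is the hard part of sampling. Trees form a complex of orthants, one for each topology, in which three orthants meet wherever an internal branch has length zero (Billera et al., 2001). Dinh et al. (2017) defined Probabilistic Path HMC on this space by following Hamiltonian dynamics inside each orthant and choosing the next orthant at random at each boundary. One trajectory can then make many nearest neighbor interchange (NNI) moves, guided by the gradient, which they present as the analog of the advantage of HMC in Euclidean space. Koskela (2022) makes a similar random choice in a zig-zag sampler for coalescent trees.

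It has apparently not been asked whether these moves add up ballistically or diffusively. The answer is not evident, because a random choice affects one branch while all the others keep their momenta. General bounds on lifted processes leave room for a square-root speed-up (Chen et al., 1999; Eberle and Lörler, 2024). The closest result is that of Mangoubi et al. (2018), who bound the probability that HMC leaves a set by the flux through its boundary. That bound also holds for ballistic samplers, so it cannot decide the question.

In this paper, we show that the moves always add up diffusively. We associate with PPHMC a reversible random walk on topologies that uses each boundary equally often, and prove that PPHMC improves on its spectral gap by a factor of at most 2. The result concerns the discretized, Metropolized algorithm, and needs no convexity and no restriction on the step size. We show that the factor 2 is attained in the limit, and that replacing the random choice by a cyclic one can restore the square-root speed-up.

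The proof adapts the forward–backward martingale decomposition of Lyons and Zheng (1988), as used for reversible chains by Naor et al. (2006). Gao's (2015) inequality for products of projections gives a related bound when a sequence of updates is prescribed in advance. In our setting the topology is not a Markov process, and the next boundary depends on the whole past. We therefore build the martingales from the boundary choices alone.

## 2 Mathematical framework

### 2.1 Orthant complexes and their walls

Let $\Gamma$ be a finite family of $n$-element sets, called *topologies*. Each $\tau\in\Gamma$ carries an orthant $\mathbb R_{\ge0}^{\tau}$, and the orthants are glued along common faces. A *wall* $w$ is a set obtained by deleting one element from a topology, and we identify it with the corresponding facet. Its *pages* are the members of $\mathcal N(w)=\{\tau\in\Gamma:\tau\supset w\}$. We assume that any two topologies are connected through a sequence of walls.

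In tree space, $\tau$ is the set of splits of a binary tree and the coordinates are branch lengths. An internal branch gives a wall with three pages, and a pendant branch gives a wall with one.

**Assumption 2.1.** *The target $\nu$ has probability density $e^{-U}$, where $U$ is continuous on the complex and smooth up to the boundary of each orthant.*

We write $\nu(\tau)$ for the probability of a topology, and use the inner product of $L^2(\nu)$. For $g:\Gamma\to\mathbb R$, let $g_w$ be the restriction of $g$ to $\mathcal N(w)$ minus its unweighted average. Let $\operatorname{Var}_w g$ be the unweighted average of $g_w^2$.

### 2.2 The leap-prog algorithm with a general boundary rule

An augmented state is $s=(\tau,q,p,\sigma)$, with energy $H(s)=U(\tau,q)+\|p\|^2/2$ and *flip* $\bar s=(\tau,q,-p,-\sigma)$. The *spin* $\sigma=\pm1$ plays no role in PPHMC and is included for Section 3.3. The dynamics is driven by a potential $\tilde U$, which is either $U$ or a surrogate. A surrogate is smooth up to the boundary of each orthant but may jump across walls.

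A leap-prog step consists of a kick $p\gets p-\epsilon\nabla\tilde U/2$, motion with velocity $p$ for time $\epsilon$, and a second kick. A *hit* occurs when a coordinate $e$ of the current topology $\tau^-$ reaches zero during the motion. Its *wall state* is
$$
\xi=(w,y,p_y,\sigma,E),\qquad w=\tau^-\setminus\{e\},\qquad E=\tfrac12p_e^2+\tilde U(\tau^-,y),
$$
where $y$ and $p_y$ are the other coordinates and momenta. We put $\bar\xi=(w,y,-p_y,-\sigma,E)$, and call a page $\tau$ *open* if $\tilde U(\tau,y)<E$. When $\tilde U=U$, all pages are open.

A *boundary rule* is a measurable family of stochastic matrices $R_\xi$ on $\mathcal N(w)$ that fix every page that is not open and satisfy
$$
R_{\bar\xi}=R_\xi^{\top}. \tag{2.1}
$$
In particular, $R_\xi$ is doubly stochastic. At a hit, the next topology $\tau^+$ is drawn from $R_\xi(\tau^-,\cdot)$. Its new coordinate starts from zero with the positive momentum that preserves $E$.

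Algorithm 1 of Dinh et al. (2017) has $\tilde U=U$ and the *uniform rule*, which picks any page with equal probability. Their Algorithm 2 has a surrogate and the *refractive rule*, which proposes a uniform page and keeps $\tau^-$ if that page is not open.

One iteration draws a standard Gaussian $p$, a uniform $\sigma$ and a number of steps $T$ with $\mathbb ET<\infty$, all independently. It runs $T$ steps from $s$ to $s^*$ and accepts with probability $\min(1,e^{H(s)-H(s^*)})$. We denote the resulting kernel on positions by $P$, and write
$$
\mathcal E_P(F)=\tfrac12\,\mathbb E\big(F(X_1)-F(X_0)\big)^2,\qquad \operatorname{gap}(P)=\inf_F\frac{\mathcal E_P(F)}{\operatorname{Var}_\nu F},
$$
where $X_0\sim\nu$ and $X_1\sim P(X_0,\cdot)$.

### 2.3 The wall walk

Let $c(w)$ be the expected number of draws made at $w$ during one iteration started from $\nu$, whether or not the proposal is accepted. The *wall walk* $L$ is the following continuous-time chain on $\Gamma$. For each wall $w$ of the current topology $\tau$, it jumps at rate $c(w)/(|\mathcal N(w)|\,\nu(\tau))$ to a uniformly chosen page of $w$.

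This walk is reversible for the marginal of $\nu$, and its Dirichlet form is
$$
\mathcal E_L(g)=\sum_w c(w)\operatorname{Var}_w g .
$$
In one unit of time it uses each wall as often, on average, as one iteration of $P$ does. It thus shares any preference for good walls that the gradient provides, but it has no momentum.

## 3 A speed limit for probabilistic paths

### 3.1 Theoretical properties of leap-prog paths

We need three properties of the integrator (proofs in the Appendix). For a path $\gamma$, let $\bar\gamma$ be the path run backwards with every state flipped. The first property is a pathwise form of the reversibility and volume preservation lemmas of Dinh et al. (2017).

**Lemma 3.1 (Path reversibility).** *Let $\gamma$ be the path proposed from stationarity, and let $A$ be the event that it is accepted. Then $\mathbb E[\Phi(\gamma);A]=\mathbb E[\Phi(\bar\gamma);A]$ for every measurable $\Phi\ge0$. In particular, $P$ is reversible for $\nu$.*

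We call a rule *$K$-diffusive* if, for every $g:\Gamma\to\mathbb R$, there is a bounded measurable family of functions $h_\xi$ on $\mathcal N(w)$ such that
$$
h_\xi+R_\xi^\top h_{\bar\xi}=g_w,\qquad \operatorname{Var}_{R_\xi(\tau,\cdot)}h_\xi\le K\operatorname{Var}_w g\quad\text{for all }\tau\in\mathcal N(w). \tag{3.1}
$$

**Lemma 3.2 (Randomized rules are diffusive).**

1. *The uniform rule is $1$-diffusive.*
2. *If walls have at most three pages, the refractive rule is $1$-diffusive for every surrogate.*
3. *If walls have at most $d$ pages, and every $R_\xi$ has operator norm at most $r<1$ on functions of average zero, then the rule is $K$-diffusive with $K=d(1+r)/(1-r)$.*

Part 3 allows rules that depend on the gradient and the momentum. It also covers Koskela's (2022) uniform choice between the two other resolutions of a tree, for which $r=1/2$.

For a $K$-diffusive rule and a function $g$, define
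$$
M(\gamma)=\sum_{\text{hits of }\gamma}\big[h_\xi(\tau^+)-(R_\xi h_\xi)(\tau^-)\big].
$$

**Lemma 3.3 (Forward–backward decomposition).** *Every path $\gamma$ from topology $\tau$ to topology $\tau^*$ satisfies*
$$
g(\tau^*)-g(\tau)=M(\gamma)-M(\bar\gamma).
$$
*The partial sums of $M(\gamma)$ form a martingale, and the path proposed from stationarity satisfies $\mathbb EM(\gamma)^2\le K\mathcal E_L(g)$.*

### 3.2 Comparison with the wall walk

For a function $f$ of the topology, such as the indicator of a clade, let $v_P(f)$ and $v_L(f)$ be the asymptotic variances of its time averages under $P$ and $L$.

**Theorem 3.1 (Speed limit).** *For any target, any step size, any law of $T$ and any $K$-diffusive rule, all functions $f,g$ of the topology satisfy*
$$
\mathcal E_P(g)\le 2K\,\mathcal E_L(g),\qquad \operatorname{gap}(P)\le2K\operatorname{gap}(L),\qquad v_P(f)+\operatorname{Var}_\nu f\ge\frac{v_L(f)}{2K}.
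$$
*For PPHMC on tree space, with or without a surrogate, these hold with $K=1$.*

*Proof.* A rejected proposal does not change $g$. Lemmas 3.3 and 3.1 therefore give
$$
\mathcal E_P(g)=\tfrac12\,\mathbb E\big[(M(\gamma)-M(\bar\gamma))^2;A\big]\le\mathbb E\big[M(\gamma)^2+M(\bar\gamma)^2;A\big]=2\,\mathbb E\big[M(\gamma)^2;A\big].
$$
Dropping the restriction to $A$ bounds this by $2K\mathcal E_L(g)$. Restricting the infimum in $\operatorname{gap}(P)$ to functions of the topology gives the second inequality.

For the third, center $f$. The variational formulas for reversible chains (Kipnis and Varadhan, 1986), with values in $[0,\infty]$, are
$$
v_P(f)+\|f\|^2=2\sup_F\{2\langle f,F\rangle-\mathcal E_P(F)\},\qquad v_L(f)=2\sup_g\{2\langle f,g\rangle-\mathcal E_L(g)\}.
$$
Taking $F=g/(2K)$ and applying the first inequality completes the proof. ∎

For example, suppose that a tree statistic $g$ changes by at most 1 under an NNI move, so that $\operatorname{Var}_w g\le2/9$. Under the uniform rule, a draw at a three-page wall makes an NNI move with probability $2/3$. If a trajectory makes $\mu$ such moves on average, then
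$$
\mathbb E\big(g(X_1)-g(X_0)\big)^2\le\tfrac43\,\mu .
$$
So $\mu$ moves displace the statistic by $\mathcal O(\sqrt\mu)$, whatever the posterior.

Choosing the trajectory length adaptively, in the manner of Hoffman and Gelman (2014), does not remove the limit. Neither does keeping the momentum in continuous time. The next three propositions are proved in the Appendix.

**Proposition 3.1 (Adaptive trajectories).** *Suppose that an iteration grows leap-prog paths from $s$ and from $\bar s$ with a $K$-diffusive rule, stops adaptively after an integrable number of steps, and moves to a state on one of the paths. Suppose that in stationarity the path from the old state to the new one has the same law as its reversal. Then Theorem 3.1 holds with $8K$ in place of $2K$, where $c(w)$ counts the draws on both paths.*

**Proposition 3.2 (Persistent momentum).** *Consider a stationary continuous-time process of augmented states with position law $\nu$, whose law is unchanged by reversing time and flipping. Suppose that the topology changes only at hits, that $w$ is hit at finite mean rate $c(w)$, and that each outgoing page is drawn, given the past, from a $K$-diffusive rule. Then, for functions $f,g$ of the topology with $f$ centered and $g\ne0$,*
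$$
\mathbb E\Big(\frac1t\int_0^tf(\tau_u)\,du\Big)^2\ge\frac{\langle f,g\rangle^2}{\|g\|^2+Kt\,\mathcal E_L(g)}\qquad\text{for all }t>0 .
$$
*Hence the asymptotic variance of $f$ is at least $v_L(f)/(2K)$.*

The rates $c(w)$ can be bounded in terms of the target once the energy error is controlled. Say that an iteration has *tolerance* $\Delta$ if it stops and rejects as soon as two of the energies recorded at the start, at the hits and at the end differ by more than $\Delta$.

**Proposition 3.3 (Phylogenetic posteriors).** *Theorem 3.1 remains valid with a tolerance $\Delta$. If $\tilde U=U$, then*
$$
c(w)\le\frac{e^{\Delta}\,\epsilon\,\mathbb ET\,|\mathcal N(w)|}{\sqrt{2\pi}}\int_we^{-U(y)}\,dy . \tag{3.2}
$$
*In particular, consider the Jukes–Cantor posterior for $N\ge4$ taxa and $S$ sites, with a uniform prior on topologies, independent $\operatorname{Exponential}(\lambda)$ priors on branch lengths, and pendant lengths restricted to exceed a positive constant. Let $Q$ be the Metropolis chain for the marginal $\nu(\tau)$ with uniform NNI proposals. Under the uniform rule,*
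$$
\mathcal E_P(g)\le0.54\,e^\Delta\,\epsilon(S+\lambda)\,\mathbb ET\,(N-3)\,\mathcal E_Q(g).
$$

When $\epsilon$ is of order $1/S$, as in the experiments of Dinh et al. (2017), a leap-prog step is thus worth $\mathcal O(e^\Delta)$ sweeps of $N-3$ Metropolis proposals. Both $Q$ and $L$ have the branch lengths integrated out. Our bounds therefore leave PPHMC free to outperform practical samplers by handling branch lengths better.

### 3.3 A deterministic boundary strategy

Three pages cannot be paired off, which makes a random choice look unavoidable. However, (2.1) does not require $R_\xi$ to be symmetric. As in the lifted chain of Diaconis et al. (2000), a sign that is flipped with the momentum can carry a direction.

Fix a cyclic order on the pages of each wall. In tree space, number the four subtrees around the collapsed branch in order of their smallest leaf labels, and use
$$
12|34\;\to\;13|24\;\to\;14|23\;\to\;12|34 .
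$$
The *cyclic rule* takes $\tilde U=U$, and moves to the next page if $\sigma=1$ and to the previous page if $\sigma=-1$. The path is then determined by its initial state.

**Proposition 3.4.** *The cyclic rule gives a kernel that is reversible for $\nu$. If walls have at most three pages and $\mathbb P(T=1)>0$, the chain is ergodic.*

*Proof.* The two cyclic permutation matrices are transposes of each other, so Lemma 3.1 applies.

When $T=1$, the point $z=q+\epsilon p-\epsilon^2\nabla U/2$ has a positive density on $\mathbb R^n$. If all its coordinates are positive, the proposal is $(\tau,z)$. If exactly one is negative, the proposal lies in the next or the previous page of that wall, according to $\sigma$. Acceptance probabilities are positive. From any interior point, the chain therefore has a positive density on its own orthant and can enter every adjacent orthant. It is thus $\nu$-irreducible and aperiodic, and converges in total variation from $\nu$-almost every point (Roberts and Rosenthal, 2004). ∎

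## 4 Phylogenetic placement

We now analyze both samplers on a part of tree space where the dynamics can be solved.

### 4.1 The placement complex

Fix a binary reference tree $B$ with $N\ge4$ leaves. For each of its $2N-3$ edges $e$, let $\tau_e$ be the topology obtained by attaching a new leaf to $e$. These topologies form an orthant complex of dimension $n=2N-1$. We take
$$
\tilde U=U=\tfrac12\|q\|^2+\text{const},
$$
so the placement is uniform and the branch lengths are independent half-normal variables.

For a vertex $v$ of $B$, let $q_v$ be the length of the branch that leads from $v$ toward the attachment point. Together with the pendant length of the new leaf, these are the $n$ coordinates. We say that $v$ *rings* when $q_v$ reaches zero.

We will often use the tuning
$$
\epsilon=2\sin\frac{\pi}{4k},\qquad T=k(2J+1), \tag{4.1}
$$
with integers $k\ge2$ and $J\ge0$. We call $2k$ steps a *period*, so that an iteration lasts $J+\frac12$ periods. We also write $a=\sqrt{1-\epsilon^2/4}$. The following lemma is proved in the Appendix.

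**Lemma 4.1.**

1. *The lengths and momenta evolve in a way that does not depend on the topology. When an internal endpoint $v$ of the current edge rings, the boundary rule is applied to the three edges at $v$. No other ring changes the topology.*
2. *For any tuning, the expected number $\beta$ of rings of a vertex in a stationary iteration is at most $\min(\epsilon,1)\,\mathbb ET$.*
3. *Under (4.1), from any positive lengths, each vertex almost surely rings once per period, at a phase that is fixed during the iteration. The phases are distinct. The phase of $v$ lies in the first half of the period exactly when its initial momentum $p_v$ is negative.*
4. *Under (4.1), the proposed lengths are $q'=|p|/a$, coordinatewise, and the energy error is $\epsilon^2(\|q'\|^2-\|q\|^2)/8$.*

Let $u$ be the uniform variable of the Metropolis test. Under (4.1), call an iteration *sure* if $u\le e^{-\epsilon^2\|q'\|^2/8}$. A sure iteration is accepted from every state. Multiplying the density of $q'$ by $e^{-\epsilon^2\|q'\|^2/8}$ gives $a^n$ times the half-normal density. Hence
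$$
\mathbb P(\text{sure})=a^n\ge1-\frac{n\epsilon^2}8\ge1-\frac{\pi^2n}{32k^2}. \tag{4.2}
$$
Given that the iteration is sure, $q'$ is half-normal and the signs of $p$ are independent fair coins, independent of $q'$.

When $B$ is a caterpillar, it has $m=N-2$ internal vertices $v_1,\dots,v_m$ along a path. Number its edges $0,\dots,2m$ so that $v_i$ meets the edges $2i-2$, $2i-1$ and $2i$. Given the spin and the evolution of the lengths and momenta, each ring applies a doubly stochastic matrix to the topology, so a uniform topology stays uniform. For every rule, each three-page wall therefore has $c(w)=3\beta/(2m+1)$, and
$$
\mathcal E_L(g)=\frac{3\beta}{2m+1}\sum_{i=1}^m\operatorname{Var}\{g(2i-2),\,g(2i-1),\,g(2i)\}. \tag{4.3}
$$

### 4.2 Optimality of the factor two

**Theorem 4.1 (Sharpness).** *Let $B$ be a caterpillar, and run PPHMC with the uniform rule and the tuning (4.1), with $k=n$ and $J=\lceil m^{3/2}\rceil$. Then*
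$$
\lim_{N\to\infty}\frac{\operatorname{gap}(P)}{\operatorname{gap}(L)}=2 .
$$

The proof is in the Appendix. It follows that the variance bound is also sharp. Indeed, the slowest normalized eigenfunction $f$ of $L$ has $v_L(f)=2/\operatorname{gap}(L)$, while $v_P(f)+1\le2/\operatorname{gap}(P)$.

### 4.3 A square-root speed-up

**Theorem 4.2 (Separation).**

1. *For any reference tree, run the cyclic rule with the tuning (4.1), with $k\ge\sqrt n$ and $J$ uniform on $\{0,\dots,4N-7\}$. Then $\epsilon T\le4\pi N$, and from every state $x$ with positive lengths,*
$$
\|P^t(x,\cdot)-\nu\|_{\mathrm{TV}}\le(5/6)^t .
$$
2. *For the caterpillar, any $K$-diffusive rule with any step size and any law of $T$ has*
$$
\operatorname{gap}(P)\le\frac{6K\min(\epsilon,1)\,\mathbb ET}{(N-2)^2}.
$$

*Proof.* For part 1, fix $\sigma$ and direct the current edge toward the endpoint $v$ that will ring next. When $v$ rings, the new leaf passes to the following edge $\{v,v'\}$ in the cyclic order at $v$, or stays on the same edge if $v$ is a leaf. Every other vertex rings before $v$ rings again, so the new direction is $v\to v'$.

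The directed edge therefore follows the contour of the plane tree defined by the cyclic orders. This contour is a single cycle through all $4N-6$ directed edges, and each move takes less than a period. So every directed edge is entered during the first $4N-6$ periods.

Fix $e=\{v,v'\}$. With probability $1/2$ the momenta $p_v$ and $p_{v'}$ have opposite signs, say $p_v<0<p_{v'}$. The path then enters $v\to v'$ in the first half of some period and leaves it in the second half of that period. At least one of the $4N-6$ values of $J$ therefore proposes $\tau_e$.

Let $\kappa$ be the half-normal law of the lengths. Restricting to sure iterations gives
$$
P\big(x,\{\tau_e\}\times dq'\big)\ge\frac{a^n}{2(4N-6)}\,\kappa(dq')=\frac{a^n}4\,\nu\big(\{\tau_e\}\times dq'\big).
$$
By (4.2), $a^n\ge2/3$. Thus $P(x,\cdot)\ge\nu/6$, which gives the total variation bound. Also $\epsilon T\le\frac{\pi}{2k}\cdot8Nk=4\pi N$.

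For part 2, take $g(e)=e$. Its variance is $m(m+1)/3$, and (4.3) gives $\mathcal E_L(g)=2\beta m/(2m+1)\le\beta$. The claim follows from Theorem 3.1 and Lemma 4.1(2). ∎

On the caterpillar, PPHMC thus needs integration time $\Omega(N^2)$ to relax, while the cyclic rule needs $\mathcal O(N)$. With $k=\lceil\sqrt n\rceil$, the cyclic rule uses $\mathcal O(N^{3/2})$ gradient evaluations. PPHMC needs $\Omega(N^{5/2})$ at the same step size and $\Omega(N^2)$ at every step size.

## 5 Conclusion

Probabilistic paths move diffusively among topologies. For every posterior and tuning, the spectral gap of PPHMC is at most twice that of the corresponding random walk, and the factor cannot be lowered. The cause is the random choice at the boundary, which exactness does not require: a cyclic choice is equally valid and can recover the square-root speed-up.

Our proof of that speed-up uses a target in which all branch lengths oscillate with the same period. We make no claim that the cyclic rule is faster on general posteriors, and its performance on sequence data remains to be studied. It also remains open whether the speed limit holds for discrete-time samplers that combine Metropolis rejections with partial momentum refreshment.

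## References

Afshar, H. M. and Domke, J. (2015). Reflection, refraction, and Hamiltonian Monte Carlo. *NeurIPS* 28.

Barboni, R., Grazzi, S. and Zanella, G. (2026). Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961.

Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27.

Bou-Rabee, N. (2026). Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

Chen, F., Lovász, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. *STOC*.

Diaconis, P., Holmes, S. and Neal, R. M. (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10.

Dinh, V., Bilge, A., Zhang, C. and Matsen, F. A. (2017). Probabilistic path Hamiltonian Monte Carlo. *ICML*. arXiv:1702.07814.

Eberle, A. and Lörler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*.

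Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92.

Hoffman, M. D. and Gelman, A. (2014). The No-U-Turn sampler. *J. Mach. Learn. Res.* 15.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Koskela, J. (2022). Zig-zag sampling for discrete structures and non-reversible phylogenetic MCMC. *J. Comput. Graph. Statist.* 31.

Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Mangoubi, O., Pillai, N. S. and Smith, A. (2018). Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230.

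Mitra, S., Srinivasan, V., Wang, X. and Wibisono, A. (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.

Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*.

Roberts, G. O. and Rosenthal, J. S. (2004). General state space Markov chains and MCMC algorithms. *Probab. Surv.* 1.

## 6 Appendix

### 6.1 Theoretical properties of leap-prog paths

**Proof of Lemma 3.1.** Condition on $T$. The *itinerary* of a path lists the walls and pages met in each step. A newly created coordinate has positive momentum until the next kick. A step therefore contains at most $n$ hits, and there are finitely many itineraries.

For a fixed itinerary, the map $s\mapsto s^*$ is injective and is composed of kicks, free flights and passages through walls. Kicks and free flights are shears. Near a wall, describe a state by $(t,y,p_y,E)$, where $t$ is the signed time since the hit. On both the incoming and the outgoing page, Lebesgue measure is
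$$
|p_e|\,dt\,dy\,dp_y\,dp_e=dt\,dy\,dp_y\,dE ,
$$
where $e$ is the coordinate normal to the wall. So passages preserve it too, as in Afshar and Domke (2015). By induction along the path, simultaneous hits and hits exactly at the end of a step occur only on a null set.

Let $\Lambda(d\gamma)=ds\prod_{\text{hits}}R_\xi(\tau^-,\tau^+)$. The reversal $\bar\gamma$ is a leap-prog path from $\overline{s^*}$, with hits $(\bar\xi,\tau^+,\tau^-)$. By (2.1) it has the same product of probabilities, so reversal preserves $\Lambda$. On $A$, the law of $\gamma$ is a constant multiple of
$$
\min\big(e^{-H(s)},e^{-H(s^*)}\big)\,\Lambda(d\gamma),
$$
which is therefore invariant under reversal. ∎

**Proof of Lemma 3.2.** For the uniform rule $R_\xi g_w=0$, so $h_\xi=g_w$ satisfies (3.1) with $K=1$.

For the refractive rule, $R=R_\xi=R_{\bar\xi}$ is symmetric, and we take $h_\xi=(I+R)^{-1}g_w$. If all pages are open, $R$ is the uniform rule. If only one is open, $R=I$ and the variances vanish.

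In the remaining case, pages 1 and 2 of three are open, and $R$ exchanges them with probability $1/3$. Its eigenvalues are $1,1,1/3$, and $h_\xi(1)-h_\xi(2)=\frac34(g(1)-g(2))$. The variance from page 3 is zero. From either open page it is
$$
\tfrac29\cdot\tfrac9{16}\,(g(1)-g(2))^2=\tfrac18(g(1)-g(2))^2 ,
$$
whereas $\operatorname{Var}_w g\ge\frac16(g(1)-g(2))^2$.

For part 3, work with functions of average zero on $\mathcal N(w)$ and the inner product of the uniform distribution. Write $R=R_\xi$, and put
$$
z=(I-R^\top)g_w,\qquad h_\xi=(I-R^\top R)^{-1}z .
$$
Since $R^\top(I-RR^\top)^{-1}=(I-R^\top R)^{-1}R^\top$, we have
$$
h_\xi+R^\top h_{\bar\xi}=(I-R^\top R)^{-1}\big[I-R^\top+R^\top(I-R)\big]g_w=g_w .
$$
As $R$ is doubly stochastic, the average over $\tau$ of the variances in (3.1) is
$$
\|h_\xi\|^2-\|Rh_\xi\|^2=\langle z,(I-R^\top R)^{-1}z\rangle\le\frac{(1+r)^2}{1-r^2}\operatorname{Var}_w g .
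$$
Each variance is at most $d$ times this average. ∎

**Proof of Lemma 3.3.** A hit contributes $D=h_\xi(\tau^+)-(R_\xi h_\xi)(\tau^-)$ to $M(\gamma)$. Its reversal contributes $\bar D=h_{\bar\xi}(\tau^-)-(R_\xi^\top h_{\bar\xi})(\tau^+)$ to $M(\bar\gamma)$. Applying (3.1) at $\xi$ and at $\bar\xi$ gives
$$
D-\bar D=(h_\xi+R_\xi^\top h_{\bar\xi})(\tau^+)-(h_{\bar\xi}+R_\xi h_\xi)(\tau^-)=g(\tau^+)-g(\tau^-).
$$
These differences telescope, because the topology is constant between hits.

Given everything before the draw, $D$ has mean zero and variance at most $K\operatorname{Var}_w g$. The number of draws is at most $nT$, which is integrable. Orthogonality of martingale increments gives $\mathbb EM(\gamma)^2\le K\sum_wc(w)\operatorname{Var}_w g$. ∎

### 6.2 Extensions of the speed limit

**Proof of Proposition 3.1.** Let $\gamma$ be the selected path. The assumed symmetry makes $P$ reversible, and with Lemma 3.3 it gives $\mathcal E_P(g)\le2\,\mathbb EM(\gamma)^2$.

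Now $M(\gamma)$ is a partial sum of one of two martingales, one for each path grown. So $M(\gamma)^2$ is at most the sum of their squared maximal absolute values. By Doob's inequality, the expectation of this sum is at most four times the total expected quadratic variation, and hence at most $4K\mathcal E_L(g)$. The other two bounds follow as in Theorem 3.1. ∎

**Proof of Proposition 3.2.** Let $M_u$ and $\bar M_u$ be the sums of $D$ and $\bar D$ over the hits in $(0,u]$. Then $M$ is a martingale with $\mathbb EM_t^2\le Kt\,\mathcal E_L(g)$, and
$$
g(\tau_u)=g(\tau_0)+M_u-\bar M_u .
$$
Reversing time on $[0,u]$ gives $\mathbb E[f(\tau_u)\bar M_u]=\mathbb E[f(\tau_0)M_u]=0$. Hence, for $u\le t$,
$$
\langle f,g\rangle=\mathbb E\big[f(\tau_u)(g(\tau_0)+M_u)\big]=\mathbb E\big[f(\tau_u)(g(\tau_0)+M_t)\big].
$$
Average over $u\in[0,t]$ and apply the Cauchy–Schwarz inequality, using $\mathbb E(g(\tau_0)+M_t)^2\le\|g\|^2+Kt\,\mathcal E_L(g)$. The last assertion follows on multiplying by $t$ and letting $t\to\infty$, since $v_L(f)=2\sup_g\langle f,g\rangle^2/\mathcal E_L(g)$. ∎

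**Proof of Proposition 3.3.** The event that a complete path respects the tolerance is invariant under reversal, so Lemma 3.1 persists. Stopping early preserves the martingale property. The proof of Theorem 3.1 is therefore unchanged.

To prove (3.2), condition on $T$ and count the draws at $w$ during a given step. Change variables from the initial state to the time $t\in(0,\epsilon)$ of the hit, the incoming page and $(y,p,\sigma)$. As in the proof of Lemma 3.1, the volume element is $|p_e|\,dt\,dy\,dp$.

The possible histories of this hit are the reversals of the leap-prog paths from the flipped state. By (2.1), their products of probabilities sum to at most 1. If the tolerance has been respected, the density of the initial state is at most $e^\Delta$ times the density of the state at the hit. Integrating, with $\int_{-\infty}^0|p_e|e^{-p_e^2/2}\,dp_e=1$, and summing over pages and steps gives (3.2).

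In the Jukes–Cantor model, each character is left at rate 1. The probability of any transition along a branch of length $t+h$ is therefore at least $e^{-h}$ times its probability at length $t$. Lengthening a branch by $h$ thus multiplies the posterior density by at least $e^{-(S+\lambda)h}$. Integrating over $h$ gives
$$
\int_we^{-U(y)}\,dy\le(S+\lambda)\,\nu(\tau)\qquad\text{for every }\tau\in\mathcal N(w).
$$
On a three-page wall, $\operatorname{Var}_w g$ is $1/9$ times the sum of $(g(\tau)-g(\tau'))^2$ over the three pairs of pages. Each pair of NNI neighbors shares exactly one wall. Summing over unordered pairs of neighbors, we obtain
$$
\mathcal E_L(g)\le\frac{e^\Delta\epsilon(S+\lambda)\,\mathbb ET}{3\sqrt{2\pi}}\sum_{\{\tau,\tau'\}}\min\big(\nu(\tau),\nu(\tau')\big)\big(g(\tau)-g(\tau')\big)^2 .
$$
The sum equals $2(N-3)\,\mathcal E_Q(g)$. Theorem 3.1 and the inequality $4/(3\sqrt{2\pi})<0.54$ complete the proof. ∎

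### 6.3 Dynamics on the placement complex

**Proof of Lemma 4.1.** The split of $\tau_e$ whose length is $q_v$ is determined by $v$ and by the edge of $B$ at $v$ that points toward the attachment point. Distinct such pairs give distinct splits. When $e$ is replaced by $e'$, the pair changes exactly at the vertices between the midpoints of $e$ and $e'$.

Thus distinct topologies $\tau_e$ and $\tau_{e'}$ share a wall exactly when $e$ and $e'$ meet at a vertex $v$. That wall is $q_v=0$, and the other coordinates agree across it. Since $U$ is the same function of $q$ in every orthant, part 1 follows.

Each coordinate is the absolute value of an ordinary leapfrog trajectory for the potential $x^2/2$ on $\mathbb R$, interpolated linearly between steps. For $\epsilon=2\sin(\theta/2)<2$, this trajectory is
$$
x_j=q_v\cos j\theta+\frac{p_v}{a}\sin j\theta , \tag{6.1}
$$
and it conserves $p^2+a^2x^2$.

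A coordinate rings at most once per step, so part 2 needs proof only for $\epsilon\le1$. In that case $\theta\le\pi/3$ and $a^{-2}-1\le1/3$. By symmetry we may take $(q_v,p_v)$ to be a standard Gaussian vector in $\mathbb R^2$. The probability that $x_j$ and $x_{j+1}$ have opposite signs is then $\phi/\pi$, where $\phi$ is the angle between $b_j=(\cos j\theta,\,a^{-1}\sin j\theta)$ and $b_{j+1}$.

These vectors have norm at least 1, determinant $a^{-1}\sin\theta=\epsilon$, and inner product at least $\cos\theta-1/3>0$. So $\phi$ is acute with $\sin\phi\le\epsilon$, and $\phi/\pi\le\epsilon/2$. This proves part 2.

Under (4.1), $\theta=\pi/(2k)$. Then $x_{j+2k}=-x_j$, and there is exactly one sign change per period. Since $x_0=q_v>0$ and $x_k=p_v/a$, it occurs in the first half exactly when $p_v<0$. At any time strictly inside the first period, the coefficient of $p_v$ in the interpolated trajectory is positive. The phases are therefore atomless as well as independent, and hence almost surely distinct. This proves part 3.

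Finally, (6.1) gives $|x_T|=|p_v|/a$. Conservation of $p^2+a^2x^2$ shows that the energy error is $(1-a^2)(\|q'\|^2-\|q\|^2)/2$, which is part 4. ∎

### 6.4 Optimality of the factor two

**Proof of Theorem 4.1.** Take $g(e)=\cos(\pi e/(2m))$. It has mean zero and variance $\frac12+o(1)$. The $i$th variance in (4.3) is
$$
\frac23\Big(\frac\pi{2m}\Big)^2\sin^2\frac{\pi i}m+\mathcal O(m^{-3}).
$$
Since $\beta\le J+1$, we obtain
$$
\operatorname{gap}(L)\le(1+o(1))\,\frac{\pi^2J}{4m^2}.
$$
By Theorem 3.1, it is now enough to prove that $\operatorname{gap}(P)\ge(1-o(1))\,\pi^2J/(2m^2)$.

*A dual walk.* Given the rings, the topology evolves by a product of matrices $A_i$, where $A_i$ averages a function over $\{2i-2,2i-1,2i\}$ and leaves its other values unchanged. Consider the increments $\delta_b=g(b)-g(b-1)$, $1\le b\le2m$, of an arbitrary function $g$. Applying $A_i$ sets $\delta_{2i-1}$ and $\delta_{2i}$ to zero and adds them to the two neighboring increments in the proportions
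$$
W(2i-1,2i-2)=W(2i,2i+1)=\tfrac23,\qquad W(2i-1,2i+1)=W(2i,2i-2)=\tfrac13 .
$$
Anything sent to $0$ or $2m+1$ is lost.

The increments are thus transported by a walker on $\{1,\dots,2m\}$ that reads the rings in reverse order. We say that it is *at* $v_i$ when it occupies $2i-1$ or $2i$. When its vertex rings, it jumps according to $W$, which takes it to an adjacent vertex or kills it. If $0\le g\le1$, the oscillation of $g$ after any product of the $A_i$ is at most $2m$ times the largest survival probability of the walker.

*Survival.* Let $\alpha=\pi/(m+2)$, define $\eta\in(0,\alpha)$ by $2\sin\eta=\sin\alpha$, and put
$$
\rho=\frac{\cos\alpha+2\cos\eta}3=1-(1+o(1))\frac{\pi^2}{4m^2}.
$$
The function given by $\varphi(2i-1)=\sin(\alpha i)$ and $\varphi(2i)=\sin(\alpha(i+1)-\eta)$ is positive on $\{0,\dots,2m+1\}$. The addition formulas give
$$
\tfrac23\varphi(2i-2)+\tfrac13\varphi(2i+1)=\rho\,\varphi(2i-1),\qquad \tfrac13\varphi(2i-2)+\tfrac23\varphi(2i+1)=\rho\,\varphi(2i).
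$$
With killing, $W\varphi\le\rho\varphi$. The probability of surviving $j$ jumps is therefore at most $C\rho^j$, where $C=\max\varphi/\min\varphi$.

*The number of jumps.* Measure time in periods. The wait from a ring of $v_i$ to the next ring of $v_{i+1}$, and the wait in the opposite direction, sum to exactly 1. Among any $j$ successive jumps, all but at most $m-1$ can be matched in such opposite pairs. The $j$ waits that follow these jumps therefore total at most $(j+m-1)/2$.

Suppose that the walker survives an accepted iteration with exactly $j$ jumps, and extend the rings periodically. Its first wait is less than 1, and its $(j+1)$th jump falls after the end of the iteration. Hence
$$
J+\tfrac12<1+\tfrac12(j+m-1),
$$
so $j\ge\ell:=2J-m$.

*Coupling.* Run two copies of the chain from positive lengths, with the same momenta and the same Metropolis variables. After the first sure iteration, they have the same lengths, rings and acceptance decisions. Let $Z\sim\operatorname{Binomial}(t,a^n)$ count the sure iterations among the first $t$.

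Condition on the momenta and the Metropolis variables. By the preceding steps, the two laws at time $t$ are within $2mC\rho^{(Z-1)\ell}$ in total variation, a bound that is trivial when $Z=0$. Taking expectations gives
$$
\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\mathrm{TV}}\le2mC\rho^{-\ell}\,\zeta^{\,t},\qquad \zeta=1-a^n(1-\rho^\ell).
$$
For every bounded centered $F$, it follows that $\langle F,P^{2t}F\rangle=\mathcal O(\zeta^{2t})$ as $t\to\infty$. Since $P$ is self-adjoint and such $F$ are dense, its spectrum on centered functions lies in $[-\zeta,\zeta]$.

Finally, $a^n\to1$ by (4.2), while $\ell\sim2J$ and $\ell(1-\rho)\to0$. Therefore
$$
\operatorname{gap}(P)\ge a^n(1-\rho^\ell)=(1-o(1))\,\frac{\pi^2J}{2m^2}.
$$
This completes the proof. ∎
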